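# REPEATED LOCAL LINEAR IMPUTATION WITH RESPONSES MISSING AT RANDOM

Claude

*Autonomous unpublished manuscript*

*Abstract:* Missing responses can be imputed from a local fit and the completed sample smoothed again. We ask what happens when this step is repeated indefinitely. We treat local linear fits with the Epanechnikov kernel, a smooth curve, and a scalar covariate with a continuous positive density on an interval. For a fixed positive selection probability, and under regularity conditions on the link and the bandwidth, the local quasi-likelihood iterates converge geometrically with probability tending to one. We find their limit law after any number of steps. We then let the response rate $p$ tend to zero, for the least squares fit with a bandwidth satisfying $h/\sqrt p\to0$ and $nh\sqrt p/\log n\to\infty$. The probability that the iteration converges from every start tends to one if and only if $nph\to\infty$. It tends to $1/4$ if $nph\to0$, and in between its limit is given by two Poisson processes. The cause is the boundary correction of the local linear fit. The fixed point is consistent at the boundary only in the first regime. At interior points it is asymptotically normal in all three, provided the bias does not dominate.

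*Key words and phrases:* Boundary effects, equivalent kernel, imputation, quasi-likelihood, self-consistency, smoother matrix.

## 1. Introduction

Local polynomial fitting carries the quasi-likelihood method of Wedderburn (1974) over to nonparametric regression; see Fan, Heckman and Wand (1995). For responses missing at random, Chen, Fan, Li and Zhou (2006) proposed to fit the complete cases, impute the missing values from that fit, and fit again. They found that the second fit improved on the first in simulations. Least squares versions of this two-step estimator were analyzed by Chu and Cheng (1995) and González-Manteiga and Pérez-González (2004).

If the second fit is better, it is natural to impute from it in turn, and to continue until the imputed values agree with the curve they produce. In linear models this is the algorithm of Healy and Westmacott (1956), which returns the complete-case estimator. Lee and Meng (2007) proposed such self-consistency as a general principle for nonparametric regression, and left the existence of a solution open. For local linear fits convergence is not automatic. No single criterion is being optimized, and the weights near the boundary can be negative, so the smoother is not a contraction in the supremum norm. Buja, Hastie and Tibshirani (1989) observed that running-line smoothers can also have singular values above one.

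Our first objective is to settle the question in the setting of Chen et al. (2006), where the selection probability is fixed. Throughout, the fit is local linear, the kernel is the Epanechnikov kernel used in their numerical work, and the covariate has a continuous positive density on $[0,1]$. Under smoothness and bandwidth conditions the iteration converges, boundary included, and its equivalent kernel is a geometric mixture of convolution powers. The main tool is an inequality showing that the smoother contracts a weighted norm of the second derivative. It also shows that the local linear smoother matrix has spectral radius exactly one, with probability tending to one, when $h\to0$ and $nh/\log n\to\infty$. We know of no earlier proof of this fact. For the related matrix of locally linear embedding, Wu and Wu (2023) gave an example with spectral radius above one and derived a limiting differential operator, whose spectrum was studied by Lyons (2025).

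Our second objective concerns low response rates, where windows hold few respondents and imputation is most tempting. Here we treat the least squares fit, with bandwidths for which the effective window shrinks and contains many respondents. With nonnegative weights the iteration is a form of label propagation (Zhu, Ghahramani and Lafferty (2003)), which converges on any connected graph. Calder, Slepčev and Thorpe (2020) obtained error rates for that method at low label rates, with noiseless labels in two or more dimensions. The local linear iteration behaves differently. It has a phase transition governed by the number of respondents per window, and below the transition it converges with limiting probability $1/4$.

Section 2 defines the iteration and treats a fixed selection probability. Section 3 treats low response rates, and Section 4 discusses the scope of the results. Conditions and proofs are in the Appendix.

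## 2. Model and Methodology

### 2.1. The model

Let $(X_i,Y_i,\delta_i)$, $i=1,\ldots,n$, be independent copies of $(X,Y,\delta)$, with $Y_i$ observed when $\delta_i=1$. The covariate has density $f$ on $[0,1]$, and
$$P(\delta=1\mid X,Y)=p\,\pi(X).$$
Here $\pi$ is fixed. We take $p=1$ in this section, and $p=p_n\to0$ in Section 3. Write $m(x)=E(Y\mid X=x)$ and $\eta=g(m)$ for a link $g$. The quasi-likelihood $Q$ satisfies $\partial Q(\mu,y)/\partial\mu=(y-\mu)/V(\mu)$. The kernel is $K(t)=0.75(1-t^2)_+$.

### 2.2. Estimation with repeatedly imputed values

Given a curve $v$, put $Y_i^*(v)=\delta_iY_i+(1-\delta_i)g^{-1}\{v(X_i)\}$. Let $\Phi(v)(x)$ be the intercept of the maximizer of
$$\sum_{i=1}^nQ\big[g^{-1}\{\beta_0+\beta_1(X_i-x)/h\},Y_i^*(v)\big]K\{(X_i-x)/h\}.\tag{2.1}$$
Start from the complete-case estimator $\hat\eta_0$, which maximizes the same sum restricted to $\delta_i=1$, and set $\hat\eta_{k+1}=\Phi(\hat\eta_k)$. Then $\hat\eta_1$ is the imputation estimator of Chen et al. (2006) with equal bandwidths in its two steps. A fixed point of $\Phi$ is called self-consistent.

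### 2.3. Asymptotic properties

Fix $x$, abbreviate $\pi(x)$ to $\pi$, and let $K^{*j}$ be the $j$-fold convolution of $K$. Define
$$K_k=\sum_{j=1}^k\pi(1-\pi)^{j-1}K^{*j}+(1-\pi)^kK^{*(k+1)},\qquad 0\le k\le\infty,$$
omitting the last term when $k=\infty$. This is a density with variance $\mu_{2,k}=\{1-(1-\pi)^{k+1}\}/(5\pi)$. Put $\sigma^2(x)=[g'\{m(x)\}]^2\,\mathrm{Var}(Y\mid X=x)$.

**Theorem 1.** *Assume Conditions 1 and 2 in the Appendix, and let $1-\min\pi<r<1$. With probability tending to one, all the iterates exist and converge to a self-consistent curve $\hat\eta_\infty$, with $\sup_{[0,1]}|\hat\eta_k-\hat\eta_\infty|\le r^k$ for all $k$. If $0<x<1$ and $k_n\to k$ in $\{0,1,\ldots,\infty\}$, then*
$$\sqrt{nh}\Big\{\hat\eta_{k_n}(x)-\eta(x)-\tfrac12h^2\mu_{2,k_n}\eta''(x)\Big\}\longrightarrow N\Big(0,\frac{\sigma^2(x)}{\pi(x)f(x)}\int K_k^2\Big).$$

For $k=1$ and $\pi<1$, the factor $\int\{\pi K+(1-\pi)K*K\}^2$ is smaller than the factor $\int K^2$ in Theorem 2 of Chen et al. (2006). Their proof replaces the first-step kernel by a point mass, which requires the first bandwidth to be of smaller order than the second. Convolution kernels of this kind appear in the least squares papers cited above.

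### 2.4. Optimal bandwidth

Suppose $\eta''(x)\ne0$. At the pointwise optimal bandwidth, the asymptotic mean squared error is proportional to $(\mu_{2,k}^{1/2}\int K_k^2)^{4/5}$. Among symmetric densities this quantity is minimized only by rescalings of $K$ (Epanechnikov (1969)). When $k\ge1$ and $\pi(x)<1$, $K_k$ is not such a rescaling. Hence no number of imputation steps matches the optimally tuned complete-case estimator to first order.

## 3. Repeated Imputation at Low Response Rates

Now let $p\to0$, $g(\mu)=\mu$ and $V\equiv1$; the true conditional variance need not be constant. Let $S_n$ be the local linear smoother based on all $n$ covariates, and put $\Delta=\mathrm{diag}(\delta_i)$. The complete-case fit may not exist, so we allow any start. The iteration is
$$\hat m_{k+1}=A_n\hat m_k+S_n\Delta Y,\qquad A_n=S_n(I-\Delta).\tag{3.1}$$
Two quantities govern its behavior:
$$b=h/\sqrt p,\qquad \nu_n=nph.$$
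The first is the effective bandwidth; the same length scale appears in Calder et al. (2020). The second is the order of the number of respondents in one window.

### 3.1. The boundary weight function

Measure distance from an end point in units of $h$. For $x,y\ge0$ and $v=x+1-y$, the limiting local linear weights are
$$s(x,y)=v(2-v)\{\alpha_0(x)+\alpha_1(x)v\}\,1(0\le v\le2).$$
For $x\ge1$ we have $\alpha_0=3/4$ and $\alpha_1=0$, so that $s(x,y)=K(y-x)$. For $x\le1$, solving the normal equations gives, with $l=1+x$,
$$\alpha_0=\frac{12N}{l^3D},\qquad\alpha_1=\frac{180(2-l)^2}{l^4D},\qquad N=-7+21x-12x^2,\qquad D=40-24l+3l^2.$$

**Theorem 2.** (i) *There is exactly one exponentially decaying function $\psi$ on $[0,\infty)$ with*
$$\psi(y)=\int_0^\infty\psi(x)s(x,y)\,dx\tag{3.2}$$
*and $\int\psi=1$. For some $C,a,a'>0$ and $\vartheta$, it satisfies $\psi(x)=Ce^{-ax}\{\cos(a'x+\vartheta)+o(1)\}$ as $x\to\infty$.*

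(ii) *Let $f$ be continuous and positive on $[0,1]$, $h\to0$ and $nh/\log n\to\infty$. With probability tending to one, the matrix $S_n$ has the eigenvalue $1$ with algebraic and geometric multiplicity two, and all its other eigenvalues have modulus less than one.*

Thus repeated smoothing conserves one weighted average at each end of the interval, and the weights oscillate in sign.

### 3.2. Convergence of the iteration

For a Poisson process $\mathcal P_\lambda$ of intensity $\lambda\in(0,\infty)$ on the half-line, put
$$\Pi(\lambda)=P\Big\{\sum_{t\in\mathcal P_\lambda}\psi(t)>0\Big\}.$$
Since $\psi$ takes both signs, $0<\Pi(\lambda)<1$. Set $\Pi(0)=1/2$ and $\Pi(\infty)=1$.

**Theorem 3.** *Assume Conditions 1 and 3 in the Appendix, so that $p\to0$, $b\to0$, $npb/\log n\to\infty$ and $\nu_n\to\nu\in[0,\infty]$. Put $\lambda_j=\nu\pi(j)f(j)$ for $j=0,1$. With probability tending to one, $A_n$ has no eigenvalue on the unit circle. The number of its eigenvalues outside the circle converges in law to a sum of two independent Bernoulli variables with means $1-\Pi(\lambda_0)$ and $1-\Pi(\lambda_1)$. In particular,*
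$$P\{(3.1)\text{ converges from every start}\}\longrightarrow\Pi(\lambda_0)\Pi(\lambda_1).$$
*The limit is $1$ if and only if $\nu=\infty$, and it is $1/4$ if $\nu=0$.*

When an eigenvalue lies outside the circle, the iterates are unbounded for every start outside a proper affine subspace. The proof shows that such an eigenvalue is $1+O_p(p)$, so the divergence is slow.

The boundary correction is the only source of the instability. Suppose a local constant fit is used within $h$ of the end points. With probability tending to one the smoother is then an irreducible stochastic matrix, and the iteration converges as soon as one response is observed.

### 3.3. The self-consistent estimator

By Theorem 3, with probability tending to one (3.1) has a unique fixed point $\hat m$. It can be found by solving a linear system, whether or not the iteration converges.

**Theorem 4.** *Assume Conditions 1 and 3.*

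(i) *If $\nu>0$, then*
$$\hat m(0)=\frac{\sum_i\delta_i\psi(X_i/h)Y_i}{\sum_i\delta_i\psi(X_i/h)}+o_p(1).$$
*If $\nu=0$, then $\hat m(0)=Y_*+o_p(1)$, where $Y_*$ is the response of the leftmost respondent. The estimator $\hat m(0)$ is consistent if and only if $\nu=\infty$. The mirror statements hold at $1$.*

(ii) *If also $npb^5=O(1)$, then for $0<x<1$ and every $\nu\in[0,\infty]$,*
$$\sqrt{npb}\Big\{\hat m(x)-m(x)-\frac{b^2m''(x)}{10\pi(x)}\Big\}\longrightarrow N\Big(0,\frac{\sqrt{10}\,\mathrm{Var}(Y\mid X=x)}{4f(x)\sqrt{\pi(x)}}\Big).$$

Part (ii) holds even when almost every window is empty of respondents. Its bias and variance are those of a Laplace kernel. After optimal tuning, the asymptotic mean squared error is $(5\sqrt{10}/12)^{4/5}\approx1.25$ times that of the complete-case estimator.

The optimal choice is $b\asymp(np)^{-1/5}$, which gives $\nu_n\asymp n^{4/5}p^{13/10}$. With this tuning the transition occurs at $n^{5/13}$ respondents. Under Condition 3, the iteration converges with probability tending to one if $np/n^{5/13}\to\infty$, and with probability tending to $1/4$ if $np/n^{5/13}\to0$.

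## 4. Concluding Remarks

Repeated local linear imputation is stable at a fixed positive response rate. For least squares at a vanishing rate, it is reliably stable only while the number of respondents per window grows.

The results are restricted to one covariate, degree one and the Epanechnikov kernel, whose explicit form is used in Lemmas 1, 3 and 4. We have not proved the results of Section 3 for nonlinear links. The bandwidths are deterministic, so the gain that Chen et al. (2006) attribute to data-driven bandwidths is not addressed.

## Appendix. Proofs of Theorems 1–4

Let $q_j(t,y)=\partial^jQ\{g^{-1}(t),y\}/\partial t^j$, $\rho_1=(g^{-1})'/V(g^{-1})$ and $\rho_2=\rho_1(g^{-1})'$.

**Condition 1.**
1. The functions $f$ and $\pi$ are continuous and positive on $[0,1]$, and $\pi\le1$.
2. The function $\eta$ has two continuous derivatives on $[0,1]$.
3. $\mathrm{Var}(Y\mid X=\cdot)$ is continuous and positive, and $E(Y^4\mid X=\cdot)$ is bounded.

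**Condition 2.**
1. $p=1$, $nh^2/\log^2n\to\infty$ and $nh^5=O(1)$.
2. $g^{-1}$ has three continuous derivatives on $\mathbb R$, the first nowhere zero. On its range, $V$ is positive with two continuous derivatives.
3. $q_2(t,y)<0$ for all $t$, and for all $y$ in the range of $Y$ or of $g^{-1}$.

**Condition 3.**
1. $g(\mu)=\mu$ and $V\equiv1$.
2. $p\to0$, $b\to0$, $npb/\log n\to\infty$ and $\nu_n\to\nu\in[0,\infty]$.

**Rescaling.** Put $L=1/h$ and $x_i=X_i/h$, and regard fitted curves as functions on $[0,L]$. Call $[0,1)$ and $(L-1,L]$ the strips. Let $\mu_n$ give mass $1/\{nhf(X_i)\}$ to $x_i$, and write $\delta(x_i)=\delta_i$. Bernstein's inequality and a union bound over a grid of intervals give, in probability,
$$\sup_{|I|\le1}\big|\mu_n(I)-|I|\big|\to0,\qquad\sup_{|I|\le p^{-1/2}}p^{-1/2}\Big|\int_I\delta\,d\mu_n-p\int_I\pi(hy)\,dy\Big|\to0.\tag{A.1}$$
The first statement needs only $h\to0$ and $nh/\log n\to\infty$. The second holds under Condition 2 or 3.

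We often argue along a fixed sequence of samples on which (A.1) and the $o_p$ and $O_p$ bounds already proved hold deterministically. This suffices, because such a sequence can be chosen inside any events whose probabilities do not tend to zero.

We have $S_nu(x)=\int s_n(x,y)u(y)\mu_n(dy)$, where $s_n(x,y)$ is $f(hy)K(y-x)$ times a linear function of $y$. By (A.1), $s_n-s\to0$ uniformly for $x\le L/2$, and symmetrically on the right half. For $x\in[1,L-1]$,
$$s_n(x,y)=K(y-x)\{1+o(1)\}\ge0.$$
Hence $S_n$ and its adjoint map locally bounded sequences to asymptotically equicontinuous ones.

After a shift of origin, a locally bounded sequence of solutions of any linear equation below therefore has a locally uniformly convergent subsequence. We call the limit a *local limit*. It solves the same equation with $\mu_n$ replaced by Lebesgue measure, and $\delta$ by a value of $\pi$ (if $p=1$) or by $0$ (if $p\to0$). The operator $S_n$ becomes $Su=\int_0^\infty s(\cdot,y)u(y)\,dy$ at an end point, and convolution with $K$ far from both end points. Checking these two limit problems separately follows the approach of Gustafsson, Kreiss and Sundström (1972) to difference schemes.

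Put
$$\kappa(t)=\int(v-|t|)_+K(v)\,dv=(1-|t|)_+^3(3+|t|)/16,\qquad\text{so that }\int\kappa=1/10.$$
Let $\kappa_n(\cdot,t)=(S_n-I)(\cdot-t)_+$. Since $S_n$ reproduces lines, $\kappa_n(x,t)=0$ for $|x-t|\ge1$. For $x\in[1,L-1]$ it is nonnegative and equals $\kappa(x-t)+o(1)$.

Finally, let $H(\cdot,t)=S(\cdot-t)_+$, $T(x,t)=\partial_x^2H(x,t)$ and $w(x)=\min(x,1)$. The functions $\alpha_0$ and $\alpha_1$ have Lipschitz derivatives. Taylor's formula gives $(Su)''=\int T(\cdot,t)u''(t)\,dt$, and $T(x,t)=K(x-t)$ for $x>1$.

**Lemma 1.** *For all $t>0$, $\int_0^\infty|T(x,t)|w(x)\,dx\le w(t)$. The inequality is strict for $t<2$.*

**Proof.** Equality holds for $t\ge2$, so let $t<2$. The function $H(x,t)-x+t$ vanishes for $x\ge t+1$. Integration by parts gives
$$\int Tw\,dx=1+H(0,t)-H(1,t)=w(t)-E(t),$$
where
$$E(t)=\kappa(1-t)+t(1-t)_+^3(1+9t/19).$$
It suffices to show that $2\int_0^1xT_-\,dx<E(t)$, where $T_-$ is the negative part of $T$.

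Let $x<1$ and $z=l-t$. Then $T=0$ for $z<0$. For $z\ge0$,
$$H=\frac{\alpha_0z^3}{3}+\frac{(2\alpha_1-\alpha_0)z^4}{12}-\frac{\alpha_1z^5}{20}=x-t+\frac{t^2}{2}e+O(t^3),\qquad e=s(x,0).$$
Differentiate twice in $x$ with $t$ fixed. This gives $T=t^2zq(z)$, where $q$ is a quadratic with leading coefficient $-\alpha_1''/20$ and
$$q(0)=\frac{2\alpha_0}{l^2}=\frac{24N}{l^5D},\qquad q(l)=\frac{e''}{2l}.$$
On $1\le l\le2$ the function $l^2D$ is positive and concave, and $2/l-1$ is nonnegative and convex. So $\alpha_1=180(2/l-1)^2/(l^2D)$ is convex, and $q$ is concave. Therefore
$$T\ge t^2z\{tq(0)+zq(l)\}/l.\tag{A.2}$$

With $c_0=\sqrt{8/3}$, partial fractions give
$$e=\frac{12(2-l)(20-15l+3l^2)}{l^2D}=\frac{12}{l^2}-\frac{7.8}{l}+\frac{2.1-3.6/c_0}{4-c_0-l}+\frac{2.1+3.6/c_0}{4+c_0-l}.$$
Hence $e''\ge2.55-0.21/(2.367-l)^3$. It follows that $q(l)\ge0$ for $x\le0.93$, and $q(l)\ge-0.85/l$ for all $x\le1$. Also, $q(0)<0$ only for $x<x_0=(21-\sqrt{105})/24<0.45$. Thus $2\int_0^1xT_-\,dx=I_1+I_2$, where $I_1$ comes from $x<x_0$ and $I_2$ from $x>0.93$.

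For $x<x_0$ we have $l^2D\ge19$, and $\int_0^{x_0}x|N|\,dx<0.2$. With $\theta=t/l$, (A.2) gives $T_-\le24|N|\theta^3(1-\theta)/19$. So $I_1=0$ for $t\ge1.45$, and otherwise
$$I_1\le0.506\max\{\theta^3(1-\theta):t/1.45\le\theta\le\min(t,1)\}.$$
For $x>0.93$ we have $N\ge2$ and $D\le5$, so $q(0)\ge0.3$, while $q(l)\ge-0.45$. Hence (A.2) gives $I_2\le0.03t^2(2-t)^2$, and $I_2=0$ for $t\ge1.2$. The following table completes the proof.

| Range of $t$ | $I_1\le$ | $I_2\le$ | $E(t)>$ |
|---|---|---|---|
| $(0,1]$ | $0.075t$ | $0.036t$ | $0.116t$ |
| $[1,1.2]$ | $0.054$ | $0.03$ | $0.102$ |
| $[1.2,1.35]$ | $0.054$ | $0$ | $0.057$ |
| $[1.35,1.45]$ | $0.035$ | $0$ | $0.0358$ |
| $[1.45,2)$ | $0$ | $0$ | $0$ |

The first row uses $\theta^2(1-\theta)\le4/27$, $t(2-t)^2\le32/27$ and $E(t)/t\ge(1-t)^3+3t^2/16$. The last function is convex, and its tangent at $0.7$ exceeds $0.116$ on $[0,1]$. The other rows use $\theta^3(1-\theta)\le\min(27/256,\,1-\theta)$ and the monotonicity of $E$ on $[1,2]$. ∎

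**Lemma 2.** (a) *If $u\ne0$ is bounded and $Su=zu$ with $|z|\ge1$, then $z=1$ and $u$ is constant.*

(b) *An exponentially decaying solution of (3.2) with integral zero vanishes.*

**Proof.** (a) The second derivatives of $K(t)$ and $tK(t)$ are finite measures. So $c=u''$ is bounded, and $|c|\le\int|T(\cdot,t)||c(t)|\,dt$. For $R\geq3$, integrate this against the function $w_R$ that equals $w$ on $[0,R]$, falls linearly to $0$ at $2R$, and then stays at $0$. For $t\ge2$ we have $K*w_R(t)\le w_R(t)+R^{-1}1(|t-2R|<1)$. Therefore
$$\int_0^2|c(t)|\Big\{w(t)-\int|T(x,t)|w(x)\,dx\Big\}dt\le2\|c\|_\infty/R.$$
Letting $R\to\infty$, Lemma 1 shows that $c=0$ on $(0,2)$. On $[2,\infty)$ we have $|c|\le K*|c|$. A random walk with step density $K$ started there enters $(1,2)$ almost surely, so optional stopping gives $c=0$. Thus $u$ is linear and bounded, hence constant.

(b) Let $\psi$ be such a solution, and put $\Psi(t)=\int\psi(y)(t-y)_+\,dy$. This function is bounded, and it is $O(t^2)$ at zero. Integrate the identity $S(t-\cdot)_+=\int T(x,t)(x-\cdot)_+\,dx$ against $\psi$, and use (3.2). This gives $\Psi(t)=\int\Psi(x)T(x,t)\,dx$.

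Suppose $M=\sup|\Psi|/w>0$. By Lemma 1, $|\Psi|<Mw$ on $(0,2)$. For $t\ge2$ we have $\Psi=K*\Psi$, so optional stopping writes $\Psi(t)$ as an average of values on $(1,2)$. The continuous function $|\Psi|/w$ therefore attains its supremum on $[0,2]$, where it is everywhere less than $M$. This contradiction gives $\psi=\Psi''=0$. ∎

Write $\hat u(\zeta)=\int e^{\zeta t}u(t)\,dt$. Then $\hat K=3(\zeta\cosh\zeta-\sinh\zeta)/\zeta^3$ and $\hat\kappa=(\hat K-1)/\zeta^2$.

**Lemma 3.** (a) *The zeros of $\hat\kappa$ are simple, and have the form $\pm a_j\pm ia_j'$ with $a_j'>1$ and $0<a_1<a_2<\cdots$. Each vertical strip contains finitely many.*

(b) *Let $\phi$ be continuous on $\mathbb R$ with $\kappa*\phi=0$. Suppose $|\phi(x)|\le Ce^{-\gamma x}$ for $x\geq0$, and $|\phi(x)|\le Ce^{-\gamma'x}$ for $x\leq0$. Then $\phi$ is a linear combination of the functions $e^{-\zeta x}$ with $\hat\kappa(\zeta)=0$ and $\gamma\le\mathrm{Re}\,\zeta\le\gamma'$.*

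**Proof.** (a) There is no imaginary zero, since $K$ is a density and $\hat\kappa(0)\neq0$. There are finitely many in a vertical strip, since $\hat K=O(|\zeta|^{-2})$ there. For $|\mathrm{Im}\,\zeta|\le1$ we have $\mathrm{Re}\,\hat\kappa>0$. The power series of $10\hat\kappa$ has nonnegative coefficients and constant term $1$, and $10\hat\kappa(4)<1.8$. So every zero has $|\zeta|>4$. At a multiple zero, $\sinh\zeta=\zeta$ and $\cosh\zeta=1+\zeta^2/3$, which forces $\zeta^2=3$. So the zeros are simple.

Let $\zeta=a+ia'$ be a zero with $a>0$ and $a'>1$. Then $e^\zeta$ is a root of $(\zeta-1)W^2-\frac23\zeta^3W+\zeta+1$. One root has modulus above $8$, and the product of the roots has modulus at most $5/3$. Hence $e^\zeta$ is the larger root,
$$F(\zeta)=\frac{\zeta^3(1+\sqrt{1-\chi})}{3(\zeta-1)},\qquad\chi=\frac{9(\zeta^2-1)}{\zeta^6},\qquad|\chi|<0.04.$$
For $a'>1$ and $|\zeta|>4$,
$$\frac{\partial\log|F|}{\partial a'}\ge\frac{3a'}{|\zeta|^2}-\frac{a'}{|\zeta-1|^2}-|\chi'|\ge\frac{11}{9|\zeta|^2}-\frac{40}{|\zeta|^5}>0.$$
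So the equation $e^a=|F(a+ia')|$ has at most one such solution $a'$ for each $a$.

(b) Differentiating twice gives $\phi=K*\phi$. By Titchmarsh (1948, Theorem 146), a solution of this equation with at most exponential growth is a finite sum of terms $x^ke^{-\zeta x}$, where $\zeta$ is a zero of $1-\hat K$ of order greater than $k$. The equation $\kappa*\phi=0$ removes the terms with $\zeta=0$. The two bounds restrict $\mathrm{Re}\,\zeta$ as stated. ∎

Let $\mathcal N$ be the space of functions on $[0,L]$ with $\phi(y)=\int\phi(x)s_n(x,y)\mu_n(dx)$. It is isomorphic to the left null space of $I-S_n$. Since $S_n$ reproduces lines, $\dim\mathcal N\ge2$.

**Lemma 4.** *Assume the first part of (A.1), and let $n$ be large.*

(a) *For each $\gamma\ge0$ not among the $a_j$, there is an $R$ such that*
$$e^{\gamma x}|\phi(x)|\le\tfrac12\sup_{|y-x|\le R}e^{\gamma y}|\phi(y)|\qquad(\phi\in\mathcal N,\ R\le x\le L-R).\tag{A.3}$$

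(b) *Theorem 2(i) holds. The space $\mathcal N$ has a basis $\psi_{n0},\psi_{n1}$ such that $\psi_{n0}(x)$ and $\psi_{n1}(L-x)$ are bounded in modulus by $Ce^{-cx}$ and converge locally uniformly to $\psi(x)$.*

**Proof.** (a) Every $\phi\in\mathcal N$ satisfies $\int\phi\,\kappa_n(\cdot,t)\,d\mu_n=0$. If (A.3) failed for a sequence $R\to\infty$, we could shift the origin to the offending point and normalize. The local limit would satisfy $\phi(0)=1$, $|\phi(y)|\le2e^{-\gamma y}$ and $\kappa*\phi=0$. This contradicts Lemma 3.

(b) Iterating (A.3) with $\gamma=0$ shows that, on any interval $I\subset[0,L]$,
$$|\phi(x)|\le Ce^{-c\,\mathrm{dist}(x,\partial I)}\sup_I|\phi|.\tag{A.4}$$
So if $\|\phi_n\|_\infty=1$, the local limits at the two ends are exponentially decaying solutions of (3.2), not both zero. By Lemma 2(b), a nonzero limit has a nonzero integral. The map sending $\phi$ to its $\mu_n$-integrals over the two halves of $[0,L]$ is therefore injective, with a uniformly bounded inverse. Hence $\dim\mathcal N=2$.

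Let $\psi_{n0}$ and $\psi_{n1}$ be the preimages of $(1,0)$ and $(0,1)$. The local limits of $\psi_{n0}$ at zero solve (3.2) and have integral one. This proves the existence of $\psi$, and Lemma 2(b) gives uniqueness.

By (A.3), the supremum of $|\psi_{n0}|$ over $[L/4,L]$ is attained within $R$ of an end of that interval. Suppose it is positive and attained near $L$. Dividing by it and using (A.4), we obtain a nonzero local limit at $L$ with integral zero, which is impossible. So this supremum is at most $Ce^{-cL/4}$. Together with (A.4) on $[0,L]$, this gives the exponential bound.

Next we show that $\psi$ has unbounded support. Suppose its support ends at $d<\infty$. If $d<1$, then (3.2) makes $\psi$ a polynomial on $[0,1]$ that vanishes on $(d,1]$, so $\psi=0$. If $d\ge1$, then for $d-1/2<t<d$,
$$0=\psi(t+1)=\int_t^d\psi(x)s(x,t+1)\,dx.$$
Differentiating twice in $t$ gives $2\alpha_0(t)|\psi(t)|\le C\int_t^d|\psi|$. Since $\alpha_0>0$ on $[1/2,\infty)$, Gronwall's inequality shows that $\psi$ vanishes near $d$, a contradiction.

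Extend $\psi$ by zero. Then $r=\psi-K*\psi$ is bounded and supported in $[-1,2]$, and $\hat\psi=\hat r/(1-\hat K)$. An entire quotient of entire functions of exponential type has exponential type, by Lindelöf's theorem. So if $\hat\psi$ had no pole, the Paley–Wiener theorem would make $\psi$ compactly supported.

Let $a_J\pm ia_J'$ be the poles with least real part. The transform of $\psi-r$ is $\hat r\hat K/(1-\hat K)$, which is $O(|\zeta|^{-2})$ at infinity in vertical strips. Moving the inversion contour past these two simple poles gives the expansion in Theorem 2(i). ∎

For the next two lemmas assume Conditions 1 and 3. Choose $r_n\to\infty$ with $r_n\nu_n\to\infty$ and $r_n\sqrt p\to0$. This is possible because $\nu_n/\sqrt p=npb\to\infty$, and it implies $r_n=o(L)$. Put
$$d_j=\int\psi_{nj}\,\delta\,d\mu_n,\qquad\omega_i=\psi_{n0}(x_i)\,\delta_i\,\mu_n\{x_i\}/d_0.$$

**Lemma 5.** *We have $\int|\psi_{nj}|\delta\,d\mu_n=O_p(p)$ and $P(d_j=0)\to0$. The signs of $d_0$ and $d_1$ are asymptotically independent, and $P(d_j>0)\to\Pi(\lambda_j)$. Moreover,*
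$$\sum_i|\omega_i|=O_p(1),\qquad\sum_{x_i>r_n}|\omega_i|=o_p(1).\tag{A.5}$$
*The vector $(\omega_i)$ is within $o_p(1)$, in $\ell^1$, of the weights in Theorem 4(i). The mirror statements hold at $L$.*

**Proof.** Condition on the covariates. The first claim follows from Lemma 4(b) and Markov's inequality.

*Case $\nu>0$.* The same argument shows that replacing $\psi_{n0}(x_i)/f(X_i)$ by $\psi(x_i)/f(0)$, or dropping the terms with $x_i>r_n$, changes the terms of $d_0$ by $o_p(p)$ in $\ell^1$. Thus
$$d_0/p=\sum_i\delta_i\psi(x_i)/\{\nu_nf(0)\}+o_p(1).$$
If $\nu=\infty$, this tends to $\pi(0)$ by Chebyshev's inequality. If $\nu<\infty$, the respondents near the two ends converge to independent Poisson processes with intensities $\lambda_0$ and $\lambda_1$. The sum of $\psi$ over such a process is infinitely divisible with infinite Lévy measure, so it has no atoms (Sato (1999, Theorem 27.4)). In both cases $p/d_0=O_p(1)$, and all the claims follow.

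*Case $\nu=0$.* The first respondent is now far from the boundary, so locally uniform convergence is not enough. We use a three-interval argument in the manner of Simon (1983).

With $J$ as in the proof of Lemma 4, choose
$$0=\gamma_0<a_1<\gamma_1<\cdots<a_J<\gamma_J,$$
with no further $a_j$ in $(a_J,\gamma_J]$. Choose $R$ so that (A.3) holds for each $\gamma_j$. Let $M_{j,k}$ be the supremum of $e^{\gamma_jx}|\psi_{n0}(x)|$ over the block $[kR,(k+1)R]$. Then
$$M_{j,k}\le\tfrac12\max(M_{j,k-1},M_{j,k+1}).$$
So each sequence $M_{j,\cdot}$ at least halves at every step before some turning index $k_j$, and at least doubles at every step from $k_j$ on.

Since $e^{\gamma_Jx}\psi(x)$ is unbounded and $\psi_{n0}\to\psi$, the index $k_J$ is bounded in $n$. Moreover,
$$M_{0,k}\ge ce^{-\gamma_JkR}\tag{A.6}$$
for all $k$ beyond a fixed index. It follows that $k_0R>\epsilon L$ for some $\epsilon>0$. Otherwise $M_{0,k}$ would increase from position $\epsilon L$ onwards, and for small $\epsilon$ (A.6) would contradict $|\psi_{n0}(x)|\le Ce^{-cx}$.

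Call a point of $[0,r_n]$ regular if it is at distance at least $\nu_n^{-1/2}$ from $0$ and from all the $k_jR$. Around a regular point, sequence $0$ is halving and sequence $J$ is doubling. So for some $j$, sequence $j-1$ is halving and sequence $j$ is doubling. Write $M(x)$ for the value of $M_{0,k}$ on the block containing $x$.

Along regular points $y_n$, a local limit of $\psi_{n0}(y_n+\cdot)/M(y_n)$ is nonzero. It satisfies the hypotheses of Lemma 3(b) with $(\gamma,\gamma')=(\gamma_{j-1},\gamma_j)$. It is therefore a nonzero multiple of $e^{-a_jx}\cos(a_j'x+\vartheta)$ for some $\vartheta$. Consequently, for every $\epsilon'>0$ there are $R'$ and $c'>0$ with the following property. For large $n$, in every window of length $R'$ containing a regular point, each of the inequalities
$$\psi_{n0}(x_i)>c'M(x_i),\qquad\psi_{n0}(x_i)<-c'M(x_i)$$
holds for at least a fraction $1/2-\epsilon'$ of the design points.

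Let $x_*$ be the position of the first respondent. It equals $x_i$ with probability
$$p\pi(X_i)\prod_{x_j<x_i}\{1-p\pi(X_j)\}.$$
These probabilities agree up to a factor $1+o(1)$ within a window. Also, $x_*$ is regular with probability tending to one. Thus $P\{\psi_{n0}(x_*)>0\}\to1/2$, and $M(x_*)/|\psi_{n0}(x_*)|=O_p(1)$.

Given $x_*$, the expectation of $\sum_{x_i>x_*}\delta_i|\psi_{n0}(x_i)|$ is at most $C\nu_n\{M(x_*)+e^{-c\epsilon L}\}$. By (A.6) and $x_*=o_p(L)$, this is $o_p\{M(x_*)\}$. So the first respondent determines the sign of $d_0$ and carries asymptotically all the weight. The two signs are asymptotically determined by the indicators in disjoint halves of the interval, which gives independence. ∎

We now use a random walk, as is customary for label propagation. Start at $\xi_0=x\in[1,L-1]$, and move with transition law $s_n(\xi_k,y)\mu_n(dy)$ until a strip is reached. The walk is a martingale whose steps are at most one and have conditional variance $1/5+o(1)$.

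For a stopping time $\tau$ no later than the arrival in a strip, put
$$G(y)=E\sum_{k<\tau}s_n(\xi_k,y),\qquad U(t)=E(\xi_\tau-t)_+-(x-t)_+=E\sum_{k<\tau}\kappa_n(\xi_k,t).$$
Then $G\mu_n$ is the expected occupation measure of $\xi_1,\ldots,\xi_\tau$. The function $U$ is 1-Lipschitz, vanishes at $0$ and $L$, and has maximum $U(x)=E|\xi_\tau-x|/2$. Since $\kappa_n(y,t)\ge c$ for $y\in[1,L-1]$ and $|y-t|\le1/2$,
$$G\le CU(x).\tag{A.7}$$

**Lemma 6.** *Choose $r_n'$ with $r_n/r_n'\to0$ and $r_n'\sqrt p\to0$, and let $\tau'$ be the exit time from $[1,r_n']$. Uniformly in $x\in[1,r_n]$, we have $E\tau'=o(1/p)$. Also, with probability $1-o(1)$, $\xi_{\tau'}<1$ and none of $\xi_1,\ldots,\xi_{\tau'}$ is a respondent.*

**Proof.** Optional stopping gives $E\tau'\le C(r_n')^2$ and $P(\xi_{\tau'}>r_n')\le r_n/r_n'$. By (A.7) and (A.1), the expected number of visits to respondents is at most $Cr_n'\sqrt p$. ∎

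**Proof of Theorem 1.** *Linear stability.* Fix $r_1\in(1-\min\pi,r)$. We claim that $\|(z-A_n)^{-1}\|_\infty\le C$ for $|z|\ge r_1$. If not, there are $z_n$ and $u_n$ with $|z_n|\ge r_1$, $\|u_n\|_\infty=1$ and $\|(z_n-A_n)u_n\|_\infty\to0$.

Take a local limit around points where $|u_n|\to1$. It is a nonzero bounded solution of $zu=(1-\pi_0)Su$ or of $zu=(1-\pi_0)K*u$, where $\pi_0$ is a value of $\pi$ and $|z|>1-\pi_0$. Lemma 2(a) excludes the first equation, and $\|K*u\|_\infty\le\|u\|_\infty$ excludes the second. This proves the claim.

Cauchy's formula now gives $\|A_n^k\|_\infty\le Cr_1^k$. So $\|u\|_*=\sup_kr_1^{-k}\|A_n^ku\|_\infty$ is uniformly equivalent to the supremum norm, and $\|A_n\|_*\le r_1$.

*Linearization.* We return to the original scale. Put
$$\varepsilon_i=g'\{m(X_i)\}\{Y_i-m(X_i)\},\qquad t_i=(X_i-x)/h,\qquad Z_i=(1,t_i)^T.$$
Let $\epsilon_n=\{\log n/(nh)\}^{1/2}$ and $\epsilon_n'=\epsilon_n\log n$. Truncation at $n^{1/4}$ and Bernstein's inequality give, uniformly in $x\in[0,1]$ and for each fixed $j$,
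$$\frac1{nh}\sum_iK(t_i)t_i^j\delta_i\varepsilon_i=O_p(\epsilon_n),\qquad\frac1{nh}\sum_iK(t_i)|\varepsilon_i|=O_p(1).$$
The matrices $\mathbf B_n=(nh)^{-1}\sum_iK(t_i)Z_iZ_i^T$ are uniformly positive definite.

Let $\beta^0=(\eta(x),h\eta'(x))^T$, and suppose that $\|v-\eta\|_*\le\epsilon_n'$ and $|\beta-\beta^0|\le C\epsilon_n'$. Divide (2.1) by $nh$. Its Hessian in $\beta$ is uniformly
$$-\rho_2\{\eta(x)\}\mathbf B_n+O_p(\epsilon_n'+h),$$
and its score at $\beta^0$ is at most a fixed multiple of $\epsilon_n'$. For large $C$ the score therefore has a zero in this ball. By strict concavity, that zero is the maximizer. Implicit differentiation gives, in operator norm,
$$D\Phi(v)=A_n+O_p(\epsilon_n'+h).$$

At $v=\eta$ and $\beta=\beta^0$, Taylor expansion to second order in $X_i-x$ shows that the score is
$$\frac{\rho_2\{\eta(x)\}}{nh}\sum_iK(t_i)Z_i\{\delta_i\varepsilon_i+\eta(X_i)-Z_i^T\beta^0\}+O_p(h\epsilon_n)+o_p(h^2).$$
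Under Condition 2, both $h^2\sqrt{nh}=O(1)$ and $\epsilon_n(\epsilon_n'+h)\sqrt{nh}\to0$. Hence, uniformly in $x$,
$$\Phi(\eta)=S_n(\eta+\delta\varepsilon)+o_p\{(nh)^{-1/2}\}.$$
In the same way, $\hat\eta_0=S_n^C(\eta+\varepsilon)+o_p\{(nh)^{-1/2}\}$, where $S_n^C$ is the complete-case smoother. Both curves are within $O_p(\epsilon_n)$ of $\eta$.

With probability tending to one, $\Phi$ is thus an $r$-contraction of the ball $\|v-\eta\|_*\le\epsilon_n'$ into itself, and the ball contains $\hat\eta_0$. This proves the first assertion. It also gives $\sup_k\|\hat\eta_k-\eta\|_\infty=O_p(\epsilon_n)$.

*Limit law.* It follows that, uniformly in $k\le\infty$,
$$\hat\eta_k-\eta=\sum_{j<k}A_n^j\{S_n(\delta\varepsilon)+(S_n-I)\eta\}+A_n^k\{S_n^C\varepsilon+(S_n^C-I)\eta\}+o_p\{(nh)^{-1/2}\}.$$
Fix $j$ and an interior $x$. By (A.1), the $j$th summand has bias $h^2(1-\pi)^j\eta''(x)/10+o(h^2)$. It gives $\varepsilon_i$ the weight
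$$\delta_i\{(1-\pi)^jK^{*(j+1)}(t_i)+o(1)\}/\{nhf(x)\}$$
for $|t_i|\le j+1$, and zero otherwise. The last term has the same form with $j=k$, and its weights carry an extra factor $1/\pi$.

For all $j$, the bias is at most $Cr_1^jh^2$. The weights have $\ell^1$ norm at most $Cr_1^j$ and maximum at most $Cr_1^j/(nh)$. So the terms with large $j$ are uniformly negligible. Summing the weights gives $\delta_iK_k(t_i)/\{nh\pi(x)f(x)\}$, and Liapounov's theorem completes the proof. ∎

**Proof of Theorem 2.** Part (i) is in Lemma 4. For part (ii), and for later use, consider
$$A_n(\theta)=S_n(I-\theta\Delta),$$
where either $\theta=0$, or $0<\theta\le1$ and Condition 3 holds. Let $A_n(\theta)u=zu$, with $|z|\ge1$ and $\sup_{[0,L]}|u|=1$.

On $[1,L-1]$ we have $|u|\le S_n|u|$. By optional stopping the supremum is attained in a strip, say the left one. The local limit at zero solves $Su=zu$, so it is constant by Lemma 2(a). Multiplying $u$ by a unimodular constant, we may take the limit to be $1$. Then $\int\psi_{n0}u\,d\mu_n\to1$. Integrating the eigenvalue equation against $\psi_{n0}$ gives
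$$(z-1)\int\psi_{n0}u\,d\mu_n=-\theta\int\psi_{n0}\,\delta\,u\,d\mu_n.\tag{A.8}$$
For $\theta=0$ this forces $z=1$. The eigenvalue $1$ has geometric multiplicity $\dim\mathcal N=2$. The matrix pairing $\psi_{n0},\psi_{n1}$ with the right eigenvectors $1-x/L$, $x/L$ tends to the identity. So there is no Jordan block. ∎

**Proof of Theorem 3.** Let $(z,u)$ be as in the last proof, with $0<\theta\le1$. By (A.8) and Lemma 5, $|z-1|=O_p(p)$. For $1\le x\le r_n$,
$$u(x)=E\Big[z^{-\tau'}u(\xi_{\tau'})\prod_{k=1}^{\tau'}\{1-\theta\delta(\xi_k)\}\Big].$$
Since $|z^{-\tau'}-1|\le\tau'|z-1|$, Lemma 6 gives $u\to1$ uniformly on $[0,r_n]$. By (A.5), $\sum_i\omega_iu(x_i)\to1$. Returning to (A.8), every eigenvalue with $|z|\ge1$ satisfies, uniformly in $\theta$,
$$z=1-\theta d_j\{1+o_p(1)\}\qquad\text{for }j=0\text{ or }j=1.$$
Here $d_j$ is real, nonzero and small, so such a number is not on the unit circle. With probability tending to one, the number of eigenvalues of $A_n(\theta)$ outside the circle is therefore the same for all $\theta\in(0,1]$.

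We count them by letting $\theta\to0$ with $n$ fixed. By Theorem 2(ii), only the two eigenvalues issuing from $1$ can lie outside. Because $1$ is semisimple, these are $1-\theta\Lambda+o(\theta)$, where $\Lambda$ runs over the eigenvalues of the matrix
$$\Big(\int\psi_{nj}\,\delta\,\ell_k\,d\mu_n\Big)_{j,k=0,1}$$
(Kato (1976, Section II.2.3)). Here $\ell_0,\ell_1$ are the linear functions dual to $\psi_{n0},\psi_{n1}$. They equal $1-x/L+o(1)$ and $x/L+o(1)$.

By (A.5), this matrix is $\mathrm{diag}(d_0,d_1)\{I+o_p(1)\}$. Its determinant has the sign of $d_0d_1$. When $d_0$ and $d_1$ have the same sign, so does its trace. Hence it has no imaginary eigenvalue, and the number with negative real part is the number of negative $d_j$. This is the number of eigenvalues of $A_n$ outside the unit circle. Lemma 5 gives its limit law.

Finally, when $A_n$ has no eigenvalue on the circle, (3.1) converges from every start exactly when it has none outside. ∎

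**Proof of Theorem 4.** Let $\tau$ be the first $k\ge1$ at which the walk is at a respondent or in a strip. For a start $x\in[1,L-1]$, put
$$W_i(x)=\delta_iP(\xi_\tau=x_i)=\delta_iG(x_i)\mu_n\{x_i\}.$$
The fixed-point equation and optional stopping give
$$\hat m(x)=\sum_iW_i(x)Y_i+E\{\hat m(\xi_\tau);\ \delta(\xi_\tau)=0\}.\tag{A.9}$$

(i) Let $M$ be the supremum of $|\hat m|$ over the strips. Put $\bar W(x)=\sum_iW_i(x)|Y_i|$ on $[1,L-1]$, and $\bar W=0$ on the strips. Then $|\hat m|\le M+\bar W$. Given the $X_i$ and $\delta_i$, the expectation of $\bar W(x)$ is bounded. By Lemma 6, it tends to zero uniformly on $[0,r_n]$.

Hence $\int_0^R(\bar W+\delta|Y|)\,d\mu_n=o_p(1)$ for each $R$. Since $\bar W=S_n\{(1-\delta)\bar W+\delta|Y|\}$ on $[1,L-1]$, we also get $\sup_{[0,R]}\bar W=o_p(1)$. The local limits of $\hat m/(1+M)$ at zero are therefore bounded solutions of $Su=u$. They are constant by Lemma 2(a). With (A.9) and Lemma 6, this gives
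$$|\hat m(x)-\hat m(0)|\le\bar W(x)+o_p(1+M)\qquad\text{uniformly on }[0,r_n].$$

Integrating the fixed-point equation against $\psi_{n0}$ gives the exact identity
$$\sum_i\omega_i\hat m(x_i)=\sum_i\omega_iY_i.$$
By (A.5), $\sum_i|\omega_i|\bar W(x_i)=o_p(1)$. Therefore
$$\hat m(0)=\sum_i\omega_iY_i+o_p(1+M).$$
The same holds at the right end, and the sums are $O_p(1)$. So $M\le O_p(1)+o_p(1+M)$, that is, $M=O_p(1)$. The two representations now follow from Lemma 5.

By (A.5), $\sum_i\omega_im(X_i)\to m(0)$. If $\nu=\infty$, then $\max_i|\omega_i|=O_p(1/\nu_n)$, so $\sum_i\omega_i^2\to0$ and $\hat m(0)$ is consistent. If $\nu<\infty$, then $\sum_i\omega_i^2$ is bounded away from zero in probability. The Paley–Zygmund inequality and Condition 1(3) show that $\sum_i\omega_i\{Y_i-m(X_i)\}$ does not tend to zero.

(ii) For any start $x$, the Markov property gives
$$G(t)=s_n(x,t)+\int_{[1,L-1]}(1-\delta)G\,s_n(\cdot,t)\,d\mu_n,$$
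$$U(t)=\kappa_n(x,t)+\int_{[1,L-1]}(1-\delta)G\,\kappa_n(\cdot,t)\,d\mu_n.$$
Let $M_n\ge U(x)$ and $M_n\to\infty$. By (A.7), local limits of $G/M_n$ far from the ends are bounded solutions of $u=K*u$. These are constant, by the theorem of Titchmarsh quoted in Lemma 3. Since $\int\kappa=1/10$,
$$G(t)=10U(t)+o(M_n)\qquad\text{uniformly for }p^{-1/2}\le t\le L-p^{-1/2}.\tag{A.10}$$

We claim that $U(x)\le Cp^{-1/2}$ for all starts. Suppose instead that $\sqrt p\,U(x)\to\infty$. As $U$ is 1-Lipschitz and vanishes at the ends, (A.10) with $M_n=U(x)$ gives $G\ge9U(x)$ on $[x,x+p^{-1/2}]$. Then (A.1) yields
$$1\ge\int G\delta\,d\mu_n\ge c\sqrt p\,U(x)\to\infty,$$
which is absurd.

Thus $E|\xi_\tau-x|\le Cp^{-1/2}$ for all starts. By Doob's inequality, the walk travels a distance $2Cp^{-1/2}$ before $\tau$ with probability at most $1/2$. By the strong Markov property, $\Xi_n=\sqrt p(\xi_\tau-x)$ satisfies
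$$P(|\Xi_n|>t)\le Ce^{-ct}.\tag{A.11}$$

Now write $x^\circ$ for the point in the theorem, take $x=x^\circ/h$, and evaluate $\pi$, $f$ and $m''$ at $x^\circ$. The functions $U_n(t)=\sqrt p\,U(x+t/\sqrt p)$ are uniformly bounded and 1-Lipschitz. The second derivative of $U_n$ is the law of $\Xi_n$ minus a unit mass at zero.

On bounded sets, the law of $\Xi_n$ is the rescaled measure $G\delta\mu_n$. Apply (A.10) with $M_n=Cp^{-1/2}$, together with (A.1). Any locally uniform limit $U_\infty$ of $U_n$ is then a bounded solution of $U_\infty''=10\pi U_\infty$ off zero, whose slope drops by one at zero. Hence
$$U_\infty(t)=\frac{e^{-\varrho|t|}}{2\varrho},\qquad\varrho=\sqrt{10\pi},$$
and $\Xi_n$ converges to the law with density $10\pi U_\infty$. By (A.11), $E\Xi_n^2\to1/(5\pi)$. By the martingale property, $E\Xi_n=0$.

Since $h\xi_\tau=x^\circ+b\,\Xi_n$, we have
$$Em(h\xi_\tau)=m(x^\circ)+\frac{b^2m''}{10\pi}+o(b^2).$$
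By (A.11), the walk stops in a strip with probability $O(e^{-c/b})$. As $M=O_p(1)$ and $npb=O(b^{-4})$, the contribution of that event to (A.9) is negligible. Finally, (A.7) and (A.10) give $\max_iW_i=O\{1/(npb)\}$ and
$$npb\sum_iW_i^2\longrightarrow\frac{100\pi}{f}\int U_\infty^2=\frac{\sqrt{10}}{4f\sqrt\pi}.$$
Liapounov's theorem, applied to $\sum_iW_i\{Y_i-m(X_i)\}$ given the $X_i$ and $\delta_i$, completes the proof. ∎
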